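# Local Linear Convergence of an Augmented Lagrangian Evolution Strategy under Nonlinear and Inactive Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Atamna, Auger and Hansen showed that an evolution strategy with an adaptive augmented Lagrangian has an exact linear rate if a normalized Markov chain is stable. Their theorem requires linear, active constraints and a simplified, homogeneous Lagrangian. We extend it to smooth nonlinear problems with active and inactive constraints, using the Lagrangian recommended in practice and cumulative step-size adaptation without cumulation.

We consider, in dimension at least two, a local minimizer that satisfies linear independence, strict complementarity and a second-order condition. If the chain of its tangent quadratic problem is positive Harris recurrent with a positive rate, the algorithm converges at exactly that rate. This happens with positive probability from every initial state, and with probability close to one from suitably scaled nearby states.

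When the Hessian of the Lagrangian is positive definite, we obtain these conclusions with no stability assumption. This requires equal weights, an explicit condition on the penalty thresholds, and sufficiently large population size and damping factors.

**Keywords:** augmented Lagrangian, nonlinear constraints, evolution strategies, Markov chain, coupling

## 1. INTRODUCTION

An evolution strategy (ES) can handle constraints by ranking its samples on an augmented Lagrangian whose coefficients are learned during the run. Atamna, Auger and Hansen [3] analyzed such a $(\mu/\mu_w,\lambda)$-ES with one adaptive penalty factor per constraint. Their main result, [3, Theorem 3], gives a common linear rate for the solution, the Lagrange factors and the step-size. It has two kinds of hypotheses.

- **Structure.** All constraints are linear and active. The Lagrangian is a simplified one and, after centering, is homogeneous of degree 2.
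- **Stability.** A normalized chain is positive Harris recurrent and has logarithmic moments. Even then, the sign of the rate is undetermined.

We remove the structural hypotheses for the step-size rule used in the experiments of [3]. Theorem 1 concerns a nondegenerate local minimizer of a smooth problem whose tangent quadratic problem has a positive Harris recurrent chain. Linear convergence to this minimizer (Definition 1) is then possible if and only if the tangent rate is positive, and the two rates are equal. The theorem holds for any population size and weights, and needs no moment assumption.

Theorem 2 also removes the stability hypothesis and proves that the rate is positive. It assumes a positive definite Hessian of the Lagrangian, and a parameter regime with a large population and slowly adapted coefficients.

Sections 2 and 3 review earlier work. Sections 4 to 6 define the problem, the Lagrangian and the algorithm. Section 7 states the results and Section 8 discusses their limits. The proofs are in the appendix.

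### Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf I$ for the identity matrix, and $\bar e=\mathbb E\|\mathcal N(0,\mathbf I)\|$ in dimension $n$. For a penalty vector $\omega$, $\Omega=\operatorname{diag}(\omega)$. A prime on a state variable denotes its next value. The constants $c,C>0$ may change from line to line.

## 2. AUGMENTED LAGRANGIAN METHODS

These methods alternate between decreasing a penalized Lagrangian and correcting its multipliers; see [14]. Arnold and Porter [1] combined them with a $(1+1)$-ES and introduced the penalty rule studied here. A conditional analysis for one linear constraint appeared in [2] and was extended to several in [3]. Its connection with invariance is developed in [4]. Dufossé and Hansen [7] studied the approach experimentally on nonlinear problems. We know of no published linear convergence proof for this algorithm with curved constraints.

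## 3. MARKOV CHAIN ANALYSIS AND LINEAR CONVERGENCE

On a scaling-invariant function, the error divided by the step-size is a Markov chain, and its stability yields a linear rate [5]. Touré, Auger and Hansen [16] proved this stability for unconstrained ESs with recombination.

The closest work to ours is that of Gissler [8]. He proves local linear convergence without constraints by coupling the ES with its run on a quadratic model, whose rate he shows to be positive for a small learning rate and large damping. We borrow the idea of this comparison. In [8], both runs use the same samples and coincide as long as their rankings agree, and the model chain is geometrically ergodic.

With curved constraints, equal rankings no longer give equal states. Curvature enters the multiplier update, and division by the vanishing step-size amplifies the error. We cancel this error exactly by shifting the samples over blocks of three iterations, and we need only positive Harris recurrence. Shifting the noise by a control is a known device in the study of mixing; see [15].

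## 4. OPTIMIZATION PROBLEM

Let $n\ge2$. We minimize $f:\mathbb R^n\to\mathbb R$ subject to $g_i(x)\le0$, $i=1,\dots,p$. The functions are measurable, and of class $C^3$ near a feasible point $x^*$. The constraints active at $x^*$ are those with $i\le m$, where $m\ge1$. We assume the following.

- **(A1)** The vectors $b_i=\nabla g_i(x^*)$, $i\le m$, are linearly independent. They form the rows of a matrix $B$.
- **(A2)** $\nabla f(x^*)+B^T\gamma^*=0$ for a vector $\gamma^*$ with strictly positive entries.
- **(A3)** The matrix $H=\nabla^2f(x^*)+\sum_{i\le m}\gamma^{*i}\nabla^2g_i(x^*)$ is positive definite, or $m<n$ and $H$ is positive definite on $\ker B$.

By translation, we take $x^*=0$.

## 5. CONSIDERED AUGMENTED LAGRANGIAN

We use the practical Lagrangian [3, Eq. (9)]:
$$
h(x,\gamma,\omega)=f(x)+\sum_{i=1}^p\frac{\max(0,\gamma^i+\omega^ig_i(x))^2-(\gamma^i)^2}{2\omega^i}.\tag{1}
$$
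The *tangent problem* has the $m$ constraints $b_i^Tx\le0$ and the simplified Lagrangian
$$
\hat h(x,\gamma,\omega)=\tfrac12x^T(H+B^T\Omega B)x+(\gamma-\gamma^*)^TBx.\tag{2}
$$
It has the homogeneous form analyzed in [3].

## 6. ALGORITHM

We study [3, Algorithm 1] with the step-size rule of [3, Section 8.1]. Its parameters are $\mu\le\lambda$, weights $w_1,\dots,w_\mu\ge0$ with sum one, $\chi>1$, and $k_1,k_2,d_\sigma,d_\gamma,d_\omega>0$. Put
$$
\delta=1/d_\sigma,\qquad \eta=1/d_\gamma,\qquad \beta=\ln\chi/(4d_\omega).
$$
One iteration from the state $(X,\sigma,\gamma,\omega)$ is as follows.

1. Draw independent standard normal vectors $U^1,\dots,U^\lambda$. Rank them by $h(X+\sigma U^i,\gamma,\omega)$, breaking ties by index, and set $W=\sum_{i\le\mu}w_iU^{i:\lambda}$.
2. Set $X'=X+\sigma W$ and $\sigma'=\sigma e^\ell$, where $\ell=\delta\big(\|W\|/(\|w\|\bar e)-1\big)$.
3. Set $\gamma'^i=\gamma^i+\eta\,\omega^ig_i(X')$.
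4. Set $\omega'^i=\omega^ie^{\beta\iota^i}$. Here $\iota^i=1$ if one of the following two tests holds, and $\iota^i=-4$ otherwise:
$$
\omega^ig_i(X')^2<\frac{k_1}{n}\,|h(X',\gamma,\omega)-h(X,\gamma,\omega)|,\qquad k_2|g_i(X')-g_i(X)|<|g_i(X)|.\tag{3}
$$

The *tangent run* is the same algorithm applied to the tangent problem.

We call a state *dormant* if $\gamma^i\le\omega^i|g_i(x^*)|/2$ for every inactive constraint. This holds, for instance, when the inactive Lagrange factors are zero. From now on, $\gamma$, $\omega$ and $g$ without an index denote the active components only.

## 7. ANALYSIS

### 7.1 Homogeneous Markov Chain

Let $Y=X/\sigma$, $\Gamma=(\gamma-\gamma^*)/\sigma$ and $\Phi=(Y,\Gamma,\omega)$. For the tangent run, $(\Phi_t)$ is a Markov chain [3, Theorem 1], which we call the *tangent chain*. We consider it on the absorbing set
$$
\mathsf X(\omega_0)=\mathbb R^n\times\mathbb R^m\times\{(\omega_0^ie^{\beta j_i})_{i\le m}: j\in\mathbb Z^m,\ j_1\equiv\dots\equiv j_m \bmod 5\}.
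$$
If it is positive Harris recurrent, with invariant probability $\pi$, we set $\mathrm{CR}=-\mathbb E_\pi\ell$.

**Definition 1.** The event $\mathcal C(c)$ is that
$$
\lim_t\tfrac1t\ln\|X_t-x^*\|=\lim_t\tfrac1t\ln\|\gamma_t-\gamma^*\|=\lim_t\tfrac1t\ln\sigma_t=-c,
$$
and $\frac1t\ln\omega_t^i\to0$ for $i\le m$. For $c>0$, we call this *linear convergence at rate $c$*.

We first note that the moment assumptions of [3, Theorem 3] are unnecessary here.

**Proposition 1.** *If the tangent chain is positive Harris recurrent, the tangent run satisfies $\mathcal C(\mathrm{CR})$ almost surely from every state of $\mathsf X(\omega_0)$.*

The proof is in Appendix A.1. For the original problem, $(\Phi_t)$ is in general not a Markov chain. The next proposition, proved in Appendix A.2, links it to the tangent chain. Write $|\Phi|=\max_i\{\|Y\|,\|\Gamma\|,\omega^i,1/\omega^i\}$.

**Proposition 2.** *Under (A1)–(A3), there are $K,C,R_0$ such that the following holds for $R\ge R_0$. Start the algorithm from a dormant state, and the tangent run from a state with the same $\sigma$ and $\omega$. Suppose that $\sigma\le R^{-K}$, that the tangent state has $|\Phi|\le R$, and that the two values of $(Y,\Gamma)$ differ by at most $R^{-K}$.*

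*Then three iterations of the two runs can be coupled so that, with probability at least $1-C/R$:*

- *the algorithm stays dormant, and both runs have the same $\omega$;*
- *the values of $(Y,\Gamma,\ln\sigma)$ differ by at most $1/R$ after one and two iterations, and are equal after three.*

### 7.2 A Necessary and Sufficient Condition for Linear Convergence

**Theorem 1.** *Assume (A1)–(A3). Fix the parameters and $\omega_0$, and suppose that the tangent chain is positive Harris recurrent on $\mathsf X(\omega_0)$. Then the algorithm with the Lagrangian (1) has the following properties.*

1. *If $\mathrm{CR}>0$, then for all $R,\epsilon>0$ there is $\bar\sigma>0$ such that $\Pr(\mathcal C(\mathrm{CR}))\ge1-\epsilon$ from every dormant state with*
$$
\sigma_0\le\bar\sigma,\qquad \|X_0-x^*\|+\|\gamma_0-\gamma^*\|\le R\sigma_0 .
$$
2. *If $\mathrm{CR}>0$, then $\Pr(\mathcal C(\mathrm{CR}))>0$ for every initial point, step-size and vector of Lagrange factors.*
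3. *From every such initial state, linear convergence at a rate other than $\mathrm{CR}$ has probability zero. In particular, if $\mathrm{CR}\le0$, linear convergence has probability zero.*

The idea is that the failure probabilities in Proposition 2 are summable along a linearly convergent run. The proof is in Appendix A.3.

### 7.3 Linear Convergence without a Stability Assumption

**Theorem 2.** *There is $d_0$, depending only on $n$, with the following property. Assume (A1), (A2) and that $H$ is positive definite. Take $\mu=\lfloor\lambda/2\rfloor$, $w_i=1/\mu$, $d_\gamma\ge d_0$, and the default damping $d_\sigma=2\max\{1,\sqrt{(\mu-1)/(n+1)}\}$. Suppose that*
$$
\frac2\pi\arctan\frac{\sqrt{5m+1}}{k_2}+8m\sqrt{\frac{k_1}{n}}<\frac45.\tag{4}
$$
*Then there is $L=L(H,B,k_1,k_2,d_\gamma)$ such that, whenever $\lambda\ge L$ and $d_\omega\ge Ld_\sigma\ln\chi$, the hypothesis and all three conclusions of Theorem 1 hold for every $\omega_0$, with*
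$$
\frac1{6nd_\sigma}\le \mathrm{CR}\le\frac1{d_\sigma}.
$$

The proof is in Appendix A.4. It combines an energy of the kind used for the proximal method of multipliers [14] with averaging by occupation measures, in the spirit of [9].

Condition (4) holds whenever $k_2\ge\sqrt m$ and $k_1\le n/(200m)^2$. It holds for the values $k_1=3$, $k_2=5$ of [3] when $m\le47$ and $n$ is large enough; $n\ge740$ suffices for $m=1$.

**Example 1.** Theorem 2 covers every $C^3$ problem with a strongly convex objective and convex constraints whose solution satisfies (A1) and (A2) with $m\ge1$. It also covers a nonconstant linear objective on a ball.

**Remark 1.** Probability one cannot be obtained in this generality. For $f=(x_1^2-1)^2+x_2^2$ and $g_1=1-x_2$, Theorem 2 applies at both points $(\pm1,1)$. Each is therefore the limit with positive probability, from every initial state.

## 8. DISCUSSION

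Under the hypotheses of Theorem 1, inactive constraints have no effect on the rate, and the curvature of active constraints acts only through $H$. Simulations of the tangent chain are thus informative about the practical algorithm on nonlinear problems.

The high-probability statement is local. It needs accurate initial multipliers and a step-size that is not too small relative to the initial error. The constants $d_0$ and $L$ are not explicit. For the small populations and unequal weights tested in [3], stability and the sign of the tangent rate remain assumptions. We do not treat weakly active constraints, cumulation or covariance adaptation.

## APPENDIX

## A. PROOFS

We use two facts about the conditional law of $W$. A union bound over rankings shows that its density is at most $\lambda!$ times that of $\mathcal N(0,\|w\|^2\mathbf I)$. It also has full support, since $W$ lies in any ball containing all the samples.

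### A.1 Proof of Proposition 1

The conditional moments of $\ell$ are bounded uniformly in the state. The laws of large numbers for positive Harris chains [12, Theorem 17.0.1] and for martingales give $t^{-1}\ln\sigma_t\to-\mathrm{CR}$.

Start the chain from $\pi$. Let $V$ be $\ln\omega^i$ or $\ln(1+\|Y\|+\|\Gamma\|/\|\omega\|)$. The updates show that $(V_1-V_0)^+$ is integrable. By Birkhoff's theorem, $V_t/t$ converges almost surely in $[-\infty,\infty)$. By stationarity it tends to zero in probability, so the limit is zero.

For the lower bounds, note that $e^\ell Y'=Y+W$, and that $e^\ell\Gamma'^1/(\eta\omega^1)$ equals $b_1^TW$ plus a function of the current state. Each has norm below $t^{-2}$ with probability $O(t^{-2})$. The Borel–Cantelli lemma now gives $t^{-1}\ln\|Y_t\|\to0$ and $t^{-1}\ln\|\Gamma_t\|\to0$.

Finally, $\Pr(\mathcal C(\mathrm{CR}))$ is a bounded harmonic function of the initial state. For a Harris recurrent chain such functions are constant [12, Section 17.1]. ∎

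### A.2 Proof of Proposition 2

Here $C$ depends on the problem and the parameters, but not on $K$ or $R$. Put $\tau=R^{-K}$ and $c_0=\delta/(\|w\|\bar e)$. We choose $K$ last.

**Comparing the Lagrangians.** Fix a neighborhood $\mathcal V$ of $0$ on which the data are $C^3$. Choose it so small that, for $i>m$, we have $g_i<g_i(0)/2$ on $\mathcal V$, and the second test in (3) holds for all $X,X'\in\mathcal V$.

At a dormant state, the inactive terms of (1) are constant on $\mathcal V$. Steps within $\mathcal V$ preserve dormancy, because inactive Lagrange factors decrease and inactive penalties increase.

Write $\gamma=\gamma^*+\sigma y$, and suppose that $\|x\|,\|y\|,\|\omega\|\le R^C$. By (A2), $\gamma^i+\omega^ig_i(\sigma x)>0$ for $i\le m$ when $K$ is large. Taylor's formula gives, up to a term independent of $x$,
$$
\sigma^{-2}(h-\hat h)(\sigma x,\gamma,\omega)=O(\tau R^C).\tag{5}
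$$
Also, $g(\sigma x)/\sigma-Bx$ and its derivative are $O(\tau R^C)$.

**The endpoint maps.** Measure the state in units of the initial $\sigma$. For prescribed penalties and steps $\mathbf W=(W_1,W_2,W_3)$, the tangent run obeys
$$
x_j=x_{j-1}+s_{j-1}W_j,\qquad s_j=s_{j-1}e^{c_0\|W_j\|-\delta},\qquad y_j=y_{j-1}+\eta\Omega_{j-1}Bx_j,
$$
with $s_0=1$. Let $F(\mathbf W)=(x_3,y_3,s_3)$. Define $\tilde F$ in the same way for the original problem, using its initial state and $g(\sigma x_j)/\sigma$ in place of $Bx_j$.

Use $(x_1,x_2,x_3)$ as coordinates in place of $\mathbf W$. Varying $x_2,x_3$ produces any variation of $(x_3,y_3)$. Choose $e$ with $Be=(1,0,\dots,0)^T$. The variation
$$
(dx_1,dx_2,dx_3)=(e\,\omega_1^1/\omega_0^1,\,-e,\,0)
$$
fixes $(x_3,y_3)$ and gives
$$
ds_3=\frac{s_3}{s_2}\,\mathcal D,\qquad \mathcal D=(1-c_0\|W_3\|)\,ds_2+c_0\frac{e^TW_3}{\|W_3\|}.\tag{6}
$$
Here $ds_2$ does not depend on $W_3$. Thus $DF$ is onto whenever $\mathcal D\ne0$.

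**A good set of samples.** Let $\mathcal G$ consist of the arrays $\mathbf U=(U_j^i)_{j\le3,i\le\lambda}$ for which the tangent run satisfies:

- $\|U_j^i\|\le\ln R$ and $\|W_j\|\ge1/R$;
- in every ranking comparison and every test (3), the two sides differ by at least $R^{-4}$, after normalization by the current step-size;
- $|\mathcal D|\ge R^{-4}$.

We claim that $\Pr(\mathcal G^c)\le C/R$. For the first condition this follows from Gaussian tails and the density bound.

For the second, recall that a polynomial $q$ of degree at most two in Gaussian variables satisfies $\Pr(|q|\le\epsilon\|q\|_{L^2})\le C\sqrt\epsilon$ [6]. By (A3), for each $i\le m$ there is $v\perp b_i$ with $v^THv>0$. Replace each absolute value in (3) by a choice of sign. Evaluating at $v$ shows that the polynomials in the rankings and in the first test have quadratic parts bounded away from zero, uniformly in the state. Those in the second test have linear part $\pm k_2b_i$. So their $L^2$ norms are bounded below, and [6] applies together with the density bound.

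For the third, condition on the first two iterations. By the density bound we may take $W_3$ Gaussian, with independent length and direction. The last term of $\mathcal D$ has modulus at least $R^{-2}$ except with probability $CR^{-2}$. For such a direction, the lengths at most $\ln R$ with $|\mathcal D|<R^{-4}$ form an interval of length $O(R^{-2}\ln R)$. This proves the claim.

**Correcting the samples.** On a ball of radius $R^{-C}$ around any point of $\mathcal G$, the tangent rankings and penalty decisions are constant. There, the first two derivatives of $F$ are bounded by $R^C$, and $\|\tilde F-F\|_{C^1}\le\tau R^C$. By (6), the right inverse $J=DF^T(DF\,DF^T)^{-1}$ and its derivative are bounded by $R^C$.

For large $K$, the map
$$
z\mapsto z-\tilde F(\mathbf W+Jz)+F(\mathbf W)
$$
is a contraction of a ball of radius $\tau R^C$. Its fixed point gives $\Delta(\mathbf W)=Jz$ with
$$
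\tilde F(\mathbf W+\Delta)=F(\mathbf W).\tag{7}
$$
Implicit differentiation yields $\|\Delta\|_{C^1}\le\tau R^C$.

Let $\mathcal T$ add $\Delta_j$ to every sample of iteration $j$, and run the original algorithm on $\mathcal T\mathbf U$, with $\mathbf U\in\mathcal G$. By (5), the margins and induction on $j$, it has the same rankings and active penalty decisions as the tangent run on $\mathbf U$. Its steps are $W_j+\Delta_j$, because the weights sum to one. So the intermediate states differ by $O(\tau R^C)$, and the endpoints agree by (7).

The map $\mathcal T$ is injective on $\mathcal G$. Indeed, two points with the same image are within $2\tau R^C$, so they lie in one of the above balls, where $\mathcal T-\mathrm{id}$ is a contraction. The Jacobian of $\mathcal T$, and the ratio of the Gaussian densities at $\mathbf U$ and $\mathcal T\mathbf U$, are both $1+O(\tau R^C)$.

Hence the image under $\mathcal T$ of the Gaussian measure on $\mathcal G$ is at most $1+\tau R^C$ times the Gaussian measure. We can therefore construct a standard Gaussian array that equals $\mathcal T\mathbf U$, with $\mathbf U\in\mathcal G$, with probability at least $1-C/R-\tau R^C$. Taking $K$ large completes the proof. ∎

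### A.3 Proof of Theorem 1

When the two runs agree, we apply Proposition 2 with $R=\sigma^{-1/K}$. Define the *risk* of a state to be $\min(1,C\sigma^{1/K})$ if $\sigma^{-1/K}\ge\max(R_0,|\Phi|)$, and $1$ otherwise. Couple block by block until the first failure, and independently afterwards. Summing conditional failure probabilities gives, for $0<\epsilon<1$,
$$
\Pr(\text{a failure occurs and the total risk is at most }\epsilon)\le\epsilon.\tag{8}
$$
The total risk is summed over the times $3k$. It may be computed along either run, since they agree at these times until the failure.

If no failure occurs and $c>0$, then $\mathcal C(c)$ holds for one run exactly when it holds for the other. Indeed, the normalized differences are then exponentially small, whereas $\|Y_t\|$ and $\|\Gamma_t\|$ are $e^{o(t)}$.

**Part 1.** By compactness, it suffices to consider dormant initial states with $\sigma_0\to0$ and $\Phi_0\to\phi$. Start the tangent run from $\phi$ with step-size $\sigma_0$. By Proposition 2, the first block succeeds with probability tending to one.

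The law of the tangent process $(\Phi_t,\sigma_t/\sigma_0)$ does not depend on $\sigma_0$. By Proposition 1, $|\Phi_t|=e^{o(t)}$ and $\sigma_t/\sigma_0=e^{-\mathrm{CR}\,t+o(t)}$. So the total risk tends to zero almost surely as $\sigma_0\to0$, and (8) concludes.

**Part 2.** Since $W$ has full support, any finite path of points can be followed arbitrarily closely with positive probability.

By (A1), $g(\mathcal V)$ contains a neighborhood of zero. Move to a point $X^\circ\in\mathcal V$ where the active constraints have small positive values, and wait near it. All penalties increase, and the state becomes dormant. The vector $z=\Omega^{-1}(\gamma-\gamma^*)$ obeys
$$
z'=e^{-\beta}(z+\eta g(X')),\tag{9}
$$
so it comes close to the small vector $\eta g(X^\circ)/(e^\beta-1)$.

Next, move to a point of $\mathcal V$ with $g=-z/\eta$, and then to $0$. Only finitely many penalty outcomes are possible. Hence there are $\sigma^\circ,\omega^\circ$ such that dormant states arbitrarily near $(0,\sigma^\circ,\gamma^*,\omega^\circ)$ are reached with positive probability.

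Choose a tangent trajectory $(\hat X_t)$ from this state that has no equality in (3) and visits some penalty vector $\bar\omega$ infinitely often. It exists by Harris recurrence. Let $\bar\sigma$ be given by Part 1 for $\bar\omega$, $R=1$ and $\epsilon=1/2$. Choose a visit time $T$ with $\sigma^\circ e^{-\delta T}<\bar\sigma$.

Now follow the path $(\kappa\hat X_t)_{t\le T}$ in the original problem. The tangent tests are homogeneous in $(X,X',\gamma-\gamma^*)$ and do not involve $\sigma$. So for small $\kappa>0$ the decisions are those of the chosen trajectory. As $\kappa\to0$, we have $\sigma_T\to\sigma^\circ e^{-\delta T}$ and $(Y_T,\Gamma_T)\to0$. For a fixed small $\kappa$, Part 1 thus applies at the endpoint, and also at the endpoints of nearby paths from nearby states.

**Part 3.** Let $\mathcal E$ be the union of the events $\mathcal C(c)$ with $c>0$ and $c\ne\mathrm{CR}$, and suppose that $\Pr(\mathcal E)>0$. On $\mathcal E$, the state is eventually dormant and the risks are summable.

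By Lévy's zero–one law, there is then a dormant state, with $\Phi\in\mathsf X(\omega_0)$, from which $\mathcal E$ holds with total risk at most $1/4$, with probability at least $3/4$. By (8), the tangent run from that state satisfies $\mathcal E$ with probability at least $1/2$. This contradicts Proposition 1. ∎

### A.4 Proof of Theorem 2

By Theorem 1, it suffices to prove positive Harris recurrence and the bounds on $\mathrm{CR}$ for the tangent run. Rescaling each constraint together with its coefficients, we assume $\|b_i\|=1$. Put
$$
\varepsilon=\mu^{-1/2},\quad a=\operatorname{tr}H+\sum_i\omega^i,\quad \nu_i=\omega^i/a,\quad E=\sum_i\nu_ib_ib_i^T,\quad A=H/a+E,
$$
$$
x=Y/\varepsilon,\qquad y=\Gamma/(a\varepsilon),\qquad r=Ax+B^Ty,\qquad P=W/\varepsilon .
$$
Then $\operatorname{tr}A=1$, $\ell=\delta(\|P\|/\bar e-1)$, and $\delta/\varepsilon\to\sqrt{n+1}/2$ as $\lambda\to\infty$. Samples are ranked by $\varepsilon r^TU+\frac12U^TAU$, and the tests (3) become
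$$
\nu_i\big(b_i^T(x+P)\big)^2<\frac{k_1}n\big|r^TP+\tfrac12P^TAP\big|,\qquad k_2|b_i^TP|<|b_i^Tx|.\tag{10}
$$
We take $\eta\le1/(20n)$, $\beta\le\varepsilon$ and $\lambda$ large. In Steps 1 and 2, $c$ and $C$ depend only on $n$.

#### Step 1. The selected step

Let $\psi(u)=v^Tu+\frac12u^TAu$. Let $M_\alpha(v,A)$ and $S_\alpha(v,A)$ be the mean and covariance of a standard Gaussian vector conditioned on the sublevel set of $\psi$ that has probability $\alpha$. Put
$$
M=M_{1/2},\qquad G=-\partial_vM(0,A),\qquad S=S_{1/2}(0,A),\qquad Q=G^{-1}-A.
$$
By symmetry, $G$, $S$ and $Q$ are diagonal in an eigenbasis of $A$. Denote the diagonal entries of $A,G,S,Q$ by $a_k,G_k,s_k,Q_k$.

**Lemma 1.** *The following hold uniformly over $A\succ0$ of trace one.*

*(a) For $\alpha\in[1/4,3/4]$, the derivatives of $M_\alpha$ and $S_\alpha$ in $(v,A,\alpha)$ of order at most three are bounded.*

*(b) $S=\mathbf I-GA\succeq s_*\mathbf I$ with $s_*=0.1426$. Moreover $\operatorname{tr}(\mathbf I-S)\ge6/7$ and $c\mathbf I\preceq Q\preceq\frac76\mathbf I$.*

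*(c) $M=-\tilde Gv$, where $\tilde G$ depends on $(v,A)$ and is diagonal with $0\le\tilde G_k\le\min(C,1/a_k)$. Moreover $\|M\|\ge c\min(\|v\|,1)$.*

*Proof.* (a) The conditional moments are continuous on $\{A\succeq0,\ (v,A)\ne0\}$ and invariant under positive scaling of $(v,A)$. By compactness, it suffices to bound the derivatives for $A\succ0$ near each point of this set.

Choose $u_0$ at which $\psi$ stays below the quantile $q$ by a fixed amount, and use polar coordinates centered at $u_0$. A ray leaves $\{\psi\le q\}$ at a radius $t$ where, by convexity, the slope of $\psi$ is at least $c/t$. Implicit differentiation bounds every derivative of $t$ in $(v,A,q)$ by a polynomial in $t$. In the derivatives of the moment integrals, these polynomials are multiplied by the Gaussian density at the exit point. Hence those derivatives are bounded.

The $q$-derivative of the probability is bounded below, because $t$ is bounded above and below on an open set of directions. The implicit function theorem gives (a).

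(b) The vector $U+A^{-1}v$ is conditioned on a centered ellipsoid whose radius is even in $v$. Differentiating its mean at $v=0$ gives $S=\mathbf I-GA$.

Let $z=0.6744\ldots$ be the median of $|U_1|$, and $\varphi$ the standard normal density. Among sets of probability $1/2$, the strip $|u_k|\le z$ minimizes the integral of $u_k^2$. So $s_k\ge1-4z\varphi(z)>s_*$.

Let $F$ be the distribution function of $\frac12U^TAU$, with median $q$, and put $\varrho=2F'(q)$. The Gaussian measure of the dilation by $t$ of the median ellipsoid has derivative $q\varrho=\frac12\operatorname{tr}(\mathbf I-S)$ at $t=1$. By [11], dilating a symmetric convex set by $t\ge1$ increases its measure at least as much as for a symmetric strip of equal measure. Therefore
$$
2q\varrho=\operatorname{tr}(\mathbf I-S)\ge4z\varphi(z)>6/7.
$$
The median of a convex function of a Gaussian vector is at most its mean [10]. Thus $q\le1/2$ and $\varrho\ge6/7$.

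Weighting by $U_k^2$ turns $\chi_1^2$ into $\chi_3^2$. Hence $s_k=2\int_0^\infty F(q-a_kt)e^{-t}dt$. Since $F$ is log-concave [13], $s_k\le1/(1+a_k\varrho)$. It follows that $Q_k=a_ks_k/(1-s_k)\le1/\varrho\le7/6$. Also $Q_k=s_k/G_k\ge c$ by (a).

(c) Sections of the sublevel set in direction $k$ are intervals centered at $-v_k/a_k$. For $v_k\ne0$, their Gaussian means lie strictly between this center and zero. Together with (a), this gives the bounds on $\tilde G$.

If $a_k=0\ne v_k$, the sections are half-lines. So $M\neq0$ whenever $v\ne0$, also for singular $A$. The lower bound follows by compactness for $\|v\|\ge c$, and from $G^{-1}\preceq\frac{13}6\mathbf I$ for small $v$. ∎

In particular, $G,S,Q$ are Lipschitz in $A$ and extend to singular $A$.

Let $\alpha$ be the Gaussian measure of the sublevel set at the $(\mu+1)$-th best sample. It has law $\mathrm{Beta}(\mu+1,\lambda-\mu)$. Given $\alpha$, the selected samples, taken in random order, are independent with the conditional law above. Their fourth moments are at most $C/\alpha$.

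We have $\mathbb E|\alpha-\frac12|^4\le C\varepsilon^4$, and the event $\alpha\notin[1/4,3/4]$ contributes exponentially little. On its complement, $\|M_\alpha-M\|\le C|\alpha-\frac12|\min(\|v\|,1)$. Consequently, given the state,
$$
P=\bar p+\xi,\qquad \bar p=M(\varepsilon r,A)/\varepsilon,\qquad \mathbb E\|\xi\|^4\le C,\qquad \|\mathbb E\xi\|\le C\varepsilon(1+\|r\|).\tag{11}
$$
If $\lambda\to\infty$ and $(r,A)$ converges, Lyapunov's central limit theorem gives $P\Rightarrow\mathcal N(-Gr,S)$. Define
$$
\Lambda(r,A)=\mathbb E\|\mathcal N(-Gr,S)\|/\bar e-1.
$$

#### Step 2. An energy inequality

In this step expectations are conditional on the state. Put
$$
N^2=x^TQx+\eta^{-1}\sum_i y_i^2/\nu_i,\qquad D=\|r\|^2+x^TAx,\qquad \theta=\min(\varepsilon\|r\|,1).
$$
Then $\|B^Ty\|\le\sqrt\eta N$ and $D\le CN^2$. For a step $p$, let $N(p)$ be the same norm evaluated at $(x+p,\ y+\eta\operatorname{diag}(\nu)B(x+p))$. Expanding gives
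$$
N(p)^2-N^2=2(x+p)^T(G^{-1}p+r)-p^TQp-(x+p)^T(2A-\eta E)(x+p).\tag{12}
$$
Since $E\preceq A$, we get $N(-Gr)^2\le N^2-cD$.

As $M$ is odd in $v$, $\|\bar p+Gr\|\le C\varepsilon^2\|r\|^3$. Also $x+\bar p=(\mathbf I-\tilde GA)x-\tilde GB^Ty$, where $\mathbf I-\tilde GA$ does not increase the $Q$-norm. These facts give, respectively,
$$
N(\bar p)^2\le N^2-cD+C\theta^2N^2\quad(\theta<1),\qquad N(\bar p)^2\le(1+C\sqrt\eta)N^2.\tag{13}
$$

The penalty update changes $A$, $\ln a$ and $\ln\nu_i$ by $O(\beta)$. Hence $N'^2\le e^{-2\ell+C\beta}N(P)^2$. By Lemma 1(c),
$$
e^{-2\ell+C\beta}\le1-c_1\theta+C\varepsilon(1+\|\xi\|)
$$
for some $c_1\in(0,1/2]$. With (11), this yields
$$
\mathbb EN'^2\le(1-c_1\theta)N(\bar p)^2+C(1+\varepsilon N^2).
$$

Choose $\theta_0<1$ with $C\theta_0\le c_1/2$, and then $d_0$ so that $C\sqrt\eta\le c_1\theta_0/2$. Use the first bound of (13) for $\theta\le\theta_0$, and the second otherwise. In both cases,
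$$
\mathbb EN'^2-N^2\le C(1+\varepsilon N^2)-cD-c\theta N^2.
$$
Put $\rho=\theta/\varepsilon$ and $Z=D/(1+\varepsilon N^2)$. Since $D\ge\rho-1$,
$$
J_1:=\frac{\mathbb EN'^2-N^2}{1+\varepsilon N^2}\le C-c\rho-cZ,\qquad J_2:=\frac{\varepsilon^{1/2}(\mathbb EN'^2-N^2)}{1+\varepsilon^{3/2}N^2}\le C.\tag{14}
$$

Suppose now that $r$ is bounded, $\lambda\to\infty$ and $\beta/\varepsilon\to0$. Expanding $N(P)^2$ around $-Gr$ and using (11) gives
$$
\mathbb EN'^2\le(1-2\delta\Lambda+o(\varepsilon))N^2+O(1+\varepsilon N).
$$
With $\zeta=\varepsilon^{3/2}N^2/(1+\varepsilon^{3/2}N^2)$, we obtain, uniformly in $N$,
$$
J_2\le-2(\delta/\varepsilon)\,\zeta\Lambda+o(1).\tag{15}
$$

#### Step 3. Time averages

Let $\mathcal K=\{N\le\lambda,\ 1/\lambda\le\omega^i\le\lambda\text{ for all }i\}$. Let $\tau$ be an independent uniform time in $\{0,\dots,T-1\}$. We claim that, if $L$ is large, then for every initial state and all sufficiently large $T$,
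$$
\Pr(\Phi_\tau\in\mathcal K)\ge\tfrac12,\qquad \mathbb E\ln(\sigma_{\tau+1}/\sigma_\tau)\le-\frac\delta{6n}.\tag{16}
$$

Suppose not. Then there is a sequence of counterexamples with $\lambda\to\infty$, $\beta/\varepsilon\to0$, and $T$ as large as we wish. For $V\ge0$, telescoping gives
$$
\mathbb E[V(\Phi_{\tau+1})-V(\Phi_\tau)]\ge-V(\Phi_0)/T.
$$
Choose $T$ so that the right side tends to zero for the functions
$$
\frac{\ln(1+\varepsilon N^2)}{\varepsilon},\quad \frac{\ln(1+\varepsilon^{3/2}N^2)}{\varepsilon},\quad \frac{\ln(1+\kappa/\nu_i)}{\beta},\quad \frac{\ln(1+\kappa a)}{\beta}\qquad(0<\kappa\le1).\tag{17}
$$
By concavity of the logarithm, $\liminf\mathbb EJ_1\ge0$ and $\liminf\mathbb EJ_2\ge0$ at time $\tau$. By (14) and (11), the variables $r$, $Z$ and $P$ are tight. This also holds at time $\tau+t$, whose law is within $t/T$ of that of $\tau$.

Put $u=\operatorname{diag}(\nu)Bx$. The exact recursion
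$$
r'=e^{-\ell}\frac a{a'}\Big[r+AP+\sum_i(\eta+e^{\beta\iota^i}-1)\,\nu_ib_ib_i^T(x+P)\Big]
$$
and (A1) show that $u$ is tight too.

Along a subsequence, the process $(\nu,r,u,\zeta,Z,P,\iota)$ viewed from time $\tau$ therefore converges in law to a stationary process. By Skorokhod's representation we take the convergence to be almost sure. In the limit, $\nu$ is constant in time. It determines $A$ and $1/a=(1-\sum_i\nu_i)/\operatorname{tr}H$, where $a=\infty$ is allowed. Moreover,
$$
u'=u+\operatorname{diag}(\nu)BP,\qquad r'=r+AP+\eta B^Tu',\tag{18}
$$
and $P$ has law $\mathcal N(-Gr,S)$ given the past.

Pass to the limit for the last two functions in (17), and then let $\kappa\to0$. Apply also Fatou's lemma to (14) and (15). This gives
$$
\mathbb E\Big[\mathbf 1_{\nu_i=0}\Big(\sum_k\nu_k\iota^k-\iota^i\Big)\Big]\ge0,\qquad \mathbb E\Big[\mathbf 1_{a=\infty}\sum_k\nu_k\iota^k\Big]\ge0,\qquad \mathbb E[\zeta\Lambda]\le0.\tag{19}
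$$

#### Step 4. Every limiting $\nu_i$ is positive

If both tests (10) fail, then
$$
\frac{k_1}n\big|r^TP+\tfrac12P^TAP\big|\le\nu_i(1+k_2)^2\|P\|^2.
$$
In the limit, the left side is almost surely positive. So $\iota^i=1$ on $\{\nu_i=0\}$. On this event, the first inequality of (19) forces $\sum_k\nu_k=1$, and $\iota^k=1$ whenever $\nu_k>0$.

Take $k$ with $\nu_k\ge1/m$. By (4), $k_1<2n/m$. Hence both tests for $k$ fail strictly near $P=tb_k$ when $t$ is large. This has positive conditional probability, so $\Pr(\nu_i=0)=0$.

On $\{a<\infty\}$, the linear map $(x,y)\mapsto(r,u)$ is therefore invertible. There, $(x,y)$ and $N$ have finite limits, and $\zeta=0$.

#### Step 5. The limiting $a$ is finite

Let $\mathcal O=\{a=\infty\}$, and let $\Pi$ be the orthogonal projection onto $\ker B$. On $\mathcal O$ we have $A=E$, and $\Pi r$ is constant in time. Put $d=\|G\Pi r\|$. We first show that
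$$
\mathbb E[d\,\mathbf 1_{\mathcal O}]\le\sqrt{m+1}\,\Pr(\mathcal O).\tag{20}
$$
This is trivial for $m=n$, so let $m<n$.

Before the limit, $\Pi r=\Pi Hx/a$ and $B^Ty=r-Hx/a-B^Tu$. Along a realization whose limit lies in $\mathcal O\cap\{d>0\}$, we thus have, with constants depending on the realization,
$$
\|x\|\ge ca\to\infty,\qquad N\asymp\|x\|,\qquad D\ge x^THx/a\ge cN.
$$
Since $Z$ stays bounded, $\liminf\varepsilon N>0$. Hence $\zeta=1$ on this event.

On $\mathcal O$, $\Pi P$ is conditionally Gaussian with identity covariance on $\ker B$ and a mean of norm $d$. Its expected norm is convex and strictly increasing in $d$. By the Gaussian Poincaré inequality, it is at least $\sqrt{n-m+d^2-1}$. As $\bar e\le\sqrt n$, a supporting line gives $\Lambda\ge c(d-\sqrt{m+1})$. The last inequality of (19) now gives (20).

Next, condition on $(\nu,\Pi r)$ in $\mathcal O$. In a common eigenbasis of $A$ and $G$, (18) splits on the range of $A$ into $m$ independent systems
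$$
x_k'=x_k+P_k,\qquad r_k'=r_k+a_kP_k+\eta a_kx_k',\qquad P_k\sim\mathcal N(-G_kr_k,s_k).
$$
Here the coordinates $x_k$ are determined by $u$. The transition matrix has determinant $s_k<1$ and trace $1+s_k-\eta(1-s_k)$, so it is stable. The stationary law is therefore centered Gaussian. Solving the covariance equations gives
$$
v_k:=\mathbb Ex_k^2=\frac{2s_k}{(1-s_k)(2+2s_k-\eta(1-s_k))},\qquad \mathbb EP_k^2=s_k+G_k^2\,\mathbb Er_k^2=(2+\eta)(1-s_k)v_k.
$$
Using $Q_k=a_ks_k/(1-s_k)$ and $G_k\ge6/13$, we deduce
$$
a_kv_k\le\frac{Q_k/2+a_k/4}{1-\eta/2},\qquad \mathbb EP_k^2\le\frac{2s_k}{1+s_k}+\eta,\qquad \mathbb E\big(r_k+\tfrac12a_kP_k\big)^2\le\tfrac12a_kQ_k+5\eta.\tag{21}
$$

*The second test.* Let $V_i=\operatorname{Var}(b_i^Tx)\ge s_*$. By (21),
$$
\sum_i\nu_iV_i=\sum_ka_kv_k\le\frac{7m/12+1/4}{1-\eta/2}\le s_*(5m+1).
$$
The ratio $b_i^TP/b_i^Tx$ is Cauchy with scale at least $\sqrt{s_*/V_i}$. So the test has probability at most $\frac2\pi\arctan(\sqrt{V_i/s_*}/k_2)$. By concavity, the $\nu$-weighted mean of these probabilities is at most the first term of (4).

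*The first test.* Let $(\mathsf z,\Xi)$ be centered and jointly Gaussian, with $\mathsf z$ standard normal. Let $\Theta\ge0$ be independent of them. Then
$$
\Pr(|\mathsf z|\le\|\Xi\|+\Theta)\le1.28\sqrt{\mathbb E\|\Xi\|^2}+0.8\,\mathbb E\Theta.\tag{22}
$$
To see this, write $\Xi=\mathsf zb+\Xi_0$ with $\Xi_0$ independent of $\mathsf z$. The probability $q$ in (22) satisfies $(1-\|b\|)q\le\sqrt{2/\pi}\,\mathbb E(\|\Xi_0\|+\Theta)$. Now use $\|b\|q\le\|b\|$ and Cauchy–Schwarz.

Take $\Xi=(P_k,\ r_k+\frac12a_kP_k)_{k\le m}/\sqrt2$ and $\Theta=|(\Pi r)^TP|^{1/2}$. Then
$$
\big|r^TP+\tfrac12P^TAP\big|^{1/2}\le\|\Xi\|+\Theta.
$$
By (21), $\mathbb E\|\Xi\|^2\le m$. Since $G^{-1}=Q$ on $\ker B$,
$$
\mathbb E\Theta\le\sqrt{7/6}\,(d^4+d^2)^{1/4}\le\sqrt{7/6}\,(d+\tfrac12).
$$
Apply (22) with $\mathsf z=b_i^Tx'/\sqrt{V_i}$, after multiplying $\Xi$ and $\Theta$ by $\sqrt{k_1/(n\nu_is_*)}$. Since $\sum_i\sqrt{\nu_i}\le\sqrt m$, the weighted probability of the first test is at most
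$$
\sqrt{\frac{k_1m}{ns_*}}\Big(1.28\sqrt m+0.87\big(d+\tfrac12\big)\Big).
$$
By (20), its average over $\mathcal O$ is at most $8m\sqrt{k_1/n}$.

If $\Pr(\mathcal O)>0$, condition (4) therefore gives $\mathbb E[\sum_i\nu_i\mathbf 1_{\iota^i=1}\mid\mathcal O]<4/5$. This contradicts the second inequality of (19). Hence $a<\infty$ almost surely, and $\Pr(\Phi_\tau\in\mathcal K)\to1$.

#### Step 6. The step-size decreases

Condition on $\nu$ in the limit. The recursion for $(x,y)$ is linear, and it is stable because $N(-Gr)^2\le N^2-cD$ with $D$ positive definite. Its stationary law is centered Gaussian. Taking expectations in (12) gives $\mathbb E\,x^TAx\le2\operatorname{tr}Q\le7n/3$.

In an eigenbasis of $A$, the quantity $\frac12a_kx_k^2+(B^Ty)_kx_k$ has increment
$$
r_kP_k+\tfrac12a_kP_k^2+\eta x_k'(Ex')_k.
$$
This has mean zero. Since $\mathbb E\,r_kP_k=-(\mathbb EP_k^2-s_k)/G_k$, we get
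$$
(1+s_k)\,\mathbb EP_k^2=2s_k+2\eta G_k\,\mathbb E[x_k(Ex)_k].
$$
The matrix $G(\mathbf I+S)^{-1}$ is bounded and commutes with $A$, and $0\preceq E\preceq A$. Thus $|x^TG(\mathbf I+S)^{-1}Ex|\le Cx^TAx$. Summing over $k$ and using Lemma 1(b),
$$
\mathbb E\|P\|^2\le n-\tfrac12\operatorname{tr}(\mathbf I-S)+C\eta\le n-\tfrac25,
$$
after enlarging $d_0$ by an amount that depends only on $n$.

The expected norm of a centered Gaussian vector is a symmetric concave function of the eigenvalues of its covariance. Hence $\mathbb E\|P\|\le\bar e\sqrt{\mathbb E\|P\|^2/n}$, and $\mathbb E\Lambda\le-1/(5n)$.

Before the limit, $\mathbb E[\ell\mid\Phi]/\delta\le C(1+\rho)$. By (14), $\mathbb E[\ell\mid\Phi]/\delta+C_1J_1$ is therefore bounded above for a large constant $C_1$. The upper limit of $J_1$ is at most the conditional drift of $N^2$ in the limit process, which has mean zero given $\nu$. Fatou's lemma and $\liminf\mathbb EJ_1\ge0$ give
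$$
\limsup\mathbb E\ell/\delta\le\mathbb E\Lambda\le-1/(5n).
$$
Together with Step 5, this contradicts the choice of the counterexamples and proves (16).

#### Step 7. Compact sets are petite

Fix parameters for which (16) holds. Enlarging $L$, we may assume $\eta>2\beta$. The density of $W$ at $v$ is
$$
\binom\lambda\mu\,\varphi_\mu(v)\ \mathbb E\Big[\bar F\Big(\max_{i\le\mu}\psi(v+U^i-\bar U)\Big)^{\lambda-\mu}\Big].
$$
Here $\varphi_\mu$ is the density of $\bar U=\mu^{-1}\sum_{i\le\mu}U^i$, $\psi$ is the ranking function, and $\bar F$ is the tail function of $\psi(U)$. This density is positive and jointly continuous in $v$ and the state.

Call a finite path of points *strict* if strict inequalities determine all its penalty decisions. From nearby states, a strict path is followed closely with probability bounded below. Small steps within $\{BX>0\}$ are strict and increase all penalties. Fix $X^\circ$ with $BX^\circ=(1,\dots,1)^T$.

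*Aligning the penalties.* Consider a line through $X^\circ$ on which only $s=b_i^TX$ varies among the constraints. Moves along it increase all the other penalties. On this line, $\hat h=\frac12\alpha s^2+\kappa s+\text{const}$, where $\alpha-\omega^i>0$ and $\kappa-\gamma^i$ are constants. Wait at $X^\circ$ until $\kappa>0$, and make three moves.

1. Go to $s=0$. The first test holds strictly.
2. Go to $s=-2\kappa/\alpha$. The value of $\hat h$ is unchanged, and both tests fail strictly.
3. Go to a small positive $s$. The first test holds strictly, because a return to $0$ would change $\hat h$ by $s^2\omega^i\big(\eta-(1-e^{-4\beta})/2\big)>0$ in modulus, with $s$ and $\omega^i$ as in the second move.

Then return to $X^\circ$ by small steps. This strict path lowers $j_i$ by $5$ relative to the other exponents. Repeating it, we reach $X^\circ$ with $\omega=e^{\beta j}\omega_0$ for some integer $j$, which we call the *level*.

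*Aligning the other variables.* While we wait at $X^\circ$, (9) shows that $z=\Omega^{-1}(\gamma-\gamma^*)$ tends to a fixed vector $z^\circ$, and $\sigma\to0$. One further step, of length $O(\sigma\ln(1/\sigma))$, restores $\sigma=1$. So any neighborhood $\mathcal U$ of $(X,z,\sigma)=(X^\circ,z^\circ,1)$ is reached by a strict path at every sufficiently large level.

*Minorization.* From $(X^\circ,z^\circ,1)$, visit $X^\circ+t_1e$, $X^\circ+t_2e$ and $X^\circ$, where $e$ is a unit vector and $t_1>0>t_2$ are small. The final $(X,z)$ is a surjective affine function of the three visited points. The variation $(dt_1,dt_2)=(1,-e^{-\beta})$ fixes it and lengthens all three steps. As the steps are small, the final $\sigma$ has a positive derivative.

The endpoint map is thus a submersion. For a small open ball $\mathcal U$, the inverse function theorem shows that the three-step laws from $\mathcal U$ at level $j$ dominate a common nonzero measure.

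Let $O_j$ be the open set of states from which a strict path reaches $\mathcal U$ at level $j$. These sets cover $\{BX>0\}$. The waiting argument is uniform on $\mathcal U$, so $O_j\subset O_{j'}$ for all large $j'$. Hence each compact set of states with $BX>0$ lies in a single $O_j$.

Finally, lift a compact subset of $\mathsf X(\omega_0)$ by setting $\sigma=1$. One step leads into a compact set of states with $BX>0$, with probability bounded below. A finite covering then shows that a finite sum of transition kernels is uniformly minorized on the original set. So that set is petite.

#### Conclusion

By (16), the petite set $\mathcal K$ is hit with probability at least $1/2$ from every state. The chain is therefore irreducible. By Lévy's zero–one law, it visits $\mathcal K$ infinitely often almost surely, which implies Harris recurrence [12, Proposition 9.1.7].

For a null chain started in a petite set, the probability of being in that set tends to zero [12, Theorem 18.2.2]. This is excluded by (16), so the chain is positive.

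The law of large numbers for the bounded function $\mathbb E[\ell\mid\Phi]$, together with (16), gives $\mathrm{CR}\ge\delta/(6n)$. Since $\ell\ge-\delta$, we also have $\mathrm{CR}\le\delta$. Theorem 1 now applies. ∎
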